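# The Optimal Rate of Masked Uniform Noise for Stateless, Strongly Convex Federated Learning in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Masked Random Noise (FedMRN), a client's update is a random noise vector multiplied by a learned one-bit mask. The method was proposed with an $O(1/t)$ error bound after $t$ rounds for strongly convex objectives and noise of fixed magnitude. In this paper, we ask what the best mask training strategy can achieve. We consider smooth, strongly convex objectives with stochastic gradients, stateless clients, and a server that averages the updates.

We first show that no fixed noise distribution admits a worst-case $O(1/t)$ bound. For binary masks on fixed uniform noise, we then prove that the minimax error per parameter, averaged over $R$ rounds, is $\Theta(R^{-2/3})$ whenever the model has at least $R^{1/3}$ parameters. The optimal strategy stores gradient counters in the low-order digits of the global model.

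With the same masks and noise, strategies that treat each coordinate separately are polynomially worse. These include the progressive stochastic masking of FedMRN. Their worst-case averaged error is $\Omega(R^{-4/7})$, and their best almost-sure convergence exponent is exactly $1/2$.

## 1 Introduction

Federated learning (FL) [2] trains a shared model on data that stay with the clients. In each round, a server broadcasts the model, and some clients compute updates that the server then averages. Uploading these updates is expensive. Li et al. [1] therefore proposed FedMRN, in which a client generates noise from a seed and learns which entries to keep. It uploads only the seed and the mask.

However, the limits of this representation are not understood. Theorem 1 of [1] states an $O(1/t)$ rate for signed masks on noise of a fixed magnitude $a$. It relies on Assumption 4 there, which bounds the error of masking a vector $x$ by $q\|x\|$. At $x=0$ that error equals $a\sqrt d$ in dimension $d$, so the assumption cannot hold. Binary masks on uniform noise, the default in the experiments of [1], are more promising. A client can wait for small noise entries and discard the rest.

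In this paper, we determine how much such waiting can achieve. To stay within $\epsilon$ of the optimum, a coordinate can accept only about an $\epsilon$ fraction of its noise. Learning the optimum to that accuracy takes about $\epsilon^{-2}$ informative steps. This suggests $\epsilon^{-3}$ rounds, and hence a squared error of $R^{-2/3}$.

Attaining this rate is not straightforward, because accepted steps have size $\epsilon$, whereas SGD needs steps of size $\epsilon^2$. We show that a block of coordinates can jointly represent the finer steps, and that a coordinate acting alone cannot attain the rate.

Our contributions, all for stateless clients and the strongly convex class of Section 4, are as follows.

- We prove that a worst-case $O(1/t)$ rate is impossible for every fixed noise distribution and every mask training strategy.
- For binary masks on noise with bounded density, we prove an $\Omega(R^{-2/3})$ lower bound on the averaged error in every dimension.
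- We construct **counter masking (CM)**, which matches this bound for uniform noise when $d\ge R^{1/3}$.
- For coordinatewise strategies, we raise the lower bound to $\Omega(R^{-4/7})$ and rule out an almost-sure error of $o(t^{-1/2})$. For uniform noise, **threshold masking (TM)** attains every almost-sure exponent below $1/2$.

## 2 Related Work

### 2.1 Supermasks and Random Subset Sums

Masking untrained weights can produce accurate networks [3]. Pensia et al. [4] explain this through random subset sums, and FedPM [5] learns such masks in FL. FedMRN [1] masks the updates instead, so each noise entry must be accepted or rejected when it arrives. Related selection problems include online thinning for discrepancy [6] and mean estimation through retained subsets of samples [7]. We know of no earlier lower bound for the update model of FedMRN.

### 2.2 Communication Compression

Lower bounds for compressed optimization [8] charge for the number of bits. They cannot give our exponents, because one bit per parameter permits an $O(1/t)$ rate if the noise shrinks (Remark 2). We combine the van Trees inequality [9] with the bound of Barnes and Özgür [10] on Fisher information in terms of mutual information. Our new step is to bound the mutual information by the optimization error itself.

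Error feedback accumulates small updates on the clients [11], and FetchSGD accumulates them on the server [12]. CM places the accumulator inside the model, using the reflection idea of Gray codes.

### 2.3 Estimation with Limited Memory

Braverman, Garg and Zamir [13] showed that the memory needed to detect a coin's bias from $n$ tosses changes sharply at bias $n^{-1/3}$. The same exponent appears in our Lemma 5. Wu, Wang and Deng [14] bound the Fisher information of a finite state using a recursion for its score and a smoothed potential. Their estimator also reuses workspace across groups of coordinates, as CM does.

Those results count states, whereas our state is a real number whose transitions are restricted. Lemma 5 uses the same score recursion with a different potential, adapted from the Alexandrov–Bakelman–Pucci contact-set argument [15].

## 3 Methodology

### 3.1 Problem Formulation

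We minimize $F=\frac1N\sum_{k=1}^NF_k$ over $\mathbb R^d$, starting from $w^1=0$. In round $t$, a uniformly random set $\mathcal C_t$ of $K$ clients is selected. Client $k$ receives $w^t$ and draws fresh noise $n_k^t$ with independent entries of law $\nu$. It makes $S$ stochastic gradient queries at points of its choice. It then returns a binary mask $m_k^t\in\{0,1\}^d$ or a signed mask $m_k^t\in\{-1,1\}^d$. As in [1], the server sets

$$w^{t+1}=w^t+\frac1K\sum_{k\in\mathcal C_t}n_k^t\odot m_k^t. \tag{1}$$

A **mask rule** chooses the queries and the mask using $t$, $k$, $w^t$, $n_k^t$, the answers received in this round, and fresh private coins. It may also use a public random string $\omega$, independent of the noise, samples and client selection. Computation is unrestricted. Clients keep nothing between rounds and do not search over seeds.

A rule is **coordinatewise** if coordinate $i$ of each query and of the mask depends on the model, noise and answers only through their $i$-th coordinates. The deterministic, stochastic and progressive stochastic masking strategies of [1] are all coordinatewise.

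Both rules below use binary masks and uniform noise on $[-a,a]$. Throughout, $0<a\le1$. The smoothness, strong convexity and gradient bounds $L,\mu,G$ are defined in Section 4, and $\kappa=L/\mu$.

### 3.2 Threshold Masking

For a desired scalar update $u$ with $|u|\le a/4$, keep the noise $n$ exactly when $nu>0$ and $n^2\le4a|u|$. Direct integration gives

$$\mathbb E[nm]=u,\qquad \mathbb E[(nm)^2]=\tfrac43\sqrt a\,|u|^{3/2}. \tag{2}$$

Let $\Pi$ be the projection onto $[-1,1]^d$. In TM, a client queries a gradient $g$ at $\Pi w^t$. It sets $\tilde g_i=g_i$ if $|w_i^t|\le1$, and $\tilde g_i=G\operatorname{sgn}(w_i^t)$ otherwise. It applies the threshold to each entry of $u=-\eta_t\tilde g$, where

$$\eta_t=\frac1{\lambda(t+t_0)},\qquad \lambda=\tfrac12\min\{\mu,G/a\},\qquad t_0=\frac{4G}{\lambda a}.$$

This rule is coordinatewise.

### 3.3 Counter Masking

If $d<4$, CM sends zero masks. Otherwise, let $M^*$ be the largest power of two not exceeding $d$. Let $h_0$ be the largest number $2^{-j}$, $j\ge0$, not exceeding $a/K$.

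**Schedule.** Training runs in epochs indexed by $M=4,8,\dots,M^*$. Epoch $M$ has $\lceil16\kappa\rceil M$ phases, except that the last epoch never ends. Each phase has $C_1M^2$ rounds, for a sufficiently large integer constant $C_1$.

**Cells and tags.** In epoch $M$, put $h=h_0/M$ and call $[jh,(j+1)h)$ *cell* $j$. The *tag* of coordinate $i$ is the parity of $i+\lfloor2M^*w_i/h_0\rfloor$. Tags do not depend on the epoch, and each tag value occupies half of every cell.

**Blocks and groups.** Split the first $M\lfloor d/M\rfloor$ coordinates into consecutive blocks of size $M$. A block *serves* its own coordinates, and the last block also serves the leftover ones. Partition $[d]$ into $2M$ groups, possibly empty, so that no block serves two members of a group. In each phase, $\omega$ picks a fresh uniformly random active group $A$.

The *count* $J$ of a block is its number of tags equal to one. CM maintains

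$$w^t\in[-1,1)^d,\qquad M/4\le J\le3M/4\quad\text{for every block}.$$

This holds initially because the tags alternate. It survives a change of epoch because each new block is the union of two old ones.

**Decoding.** If $w_i$ lies in cell $j$, its *coarse value* is $x_i=jh$. Put $\sigma=h/(M/2+1)$. The *fine value* is $v_i=x_i$ for $i\notin A$. For $i\in A$, with $J$ the count of its serving block, it is

$$v_i=\begin{cases}jh+\sigma(J-M/4),&j\text{ even},\\ jh+\sigma(3M/4-J),&j\text{ odd}.\end{cases}$$

Thus $v_i$ lies on the grid $\sigma\mathbb Z$, in the same cell as $w_i$.

**Steps.** There are two ways to move an active $v_i$ by $\pm\sigma$.

- An *inner step* stays in the cell. It changes $J$ by one, by flipping the tag of one coordinate of the block without changing that coordinate's cell. At least $M/4$ coordinates have the required tag. We give this step weight $\ell=1$.
- A *crossing step* enters an adjacent cell. Because the decoding is reflected, it only needs to move $w_i$ to that cell without changing its tag. We give this step weight $\ell=M/2$.

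A step is *available* if keeping a single noise entry performs it. Since $2h\le a/K$, an entry sends its coordinate to a prescribed tag in its own cell, or in a prescribed adjacent cell, with probability $p=Kh/(4a)$. Put

$$\beta=Mp/8=Kh_0/(32a).$$

We have $Mp\le1/4$, so $1-(1-p)^{M/4}\ge\beta$. Hence every step is available with a probability $P\ge\beta/\ell$, which the client can compute.

**Algorithm 1: Counter Masking, run by a selected client $k$.**

1. The string $\omega$ names a fresh uniformly random index in $[N]$ for this round. If it is not $k$, return the zero mask.
2. Decode $v$ from $w^t$ and query a stochastic gradient $g$ at $v$.
3. For each $i\in A$ with $g_i\ne0$, consider the step $v_i\to v_i-\sigma\operatorname{sgn}(g_i)$. Skip it if it leaves $[-1,1)$ or is unavailable. Otherwise, with probability $\beta|g_i|/(G\ell P)$, keep one noise entry that performs it.
4. Set all other mask entries to zero and return the mask.

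Different active coordinates use disjoint entries, so their steps do not interfere. Given $g$, each step that stays in $[-1,1)$ is taken with probability exactly $\beta|g_i|/(G\ell)$.

## 4 Convergence Analysis

This section states our assumptions and bounds. The proofs are in the Appendix.

**Assumption 1.** (Smooth and strongly convex.) Every $F_k$ is $L$-smooth and $\mu$-strongly convex. The minimizer $w^*$ of $F$ lies in $[-\frac12,\frac12]^d$.

**Assumption 2.** (Bounded gradient.) A query at $w$ uses a fresh sample and returns $g$ with $\mathbb Eg=\nabla F_k(w)$. If $w\in[-1,1]^d$, then $\|g\|_\infty\le G$. Here $G\ge2\mu$.

Write $F^*=F(w^*)$. The worst-case averaged error per parameter of a rule is

$$\mathcal E_R=\sup\frac1{dR}\sum_{t=1}^R\mathbb E[F(w^t)-F^*],$$

where the supremum is over instances satisfying Assumptions 1–2. Positive constants $c,C$ may depend on $L,\mu,G,N,K,S,a$, but never on $d,t,R$ or the rule.

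Our lower bounds use identical clients with

$$F_k(w)=\tfrac\mu2\|w-\theta\|^2,\qquad g=\mu(w-X),\qquad\theta\in[-\tfrac12,\tfrac12]^d. \tag{3}$$

Here $X\in\{-1,1\}^d$ has independent coordinates and mean $\theta$. These instances satisfy both assumptions.

**Theorem 1.** (Any fixed noise.) *Let $\nu$ be any distribution that is the same in all rounds, and let masks be binary or signed. For every $d$, no mask rule achieves $\mathbb E[F(w^t)-F^*]=O(1/t)$ uniformly over the instances (3).*

**Theorem 2.** (Lower bound.) *Let masks be binary. Suppose the noise law in each of the first $R$ rounds has density at most $1/(2a)$. Then, for every $d$ and every mask rule,*

$$\mathcal E_R\ge c\,(a/R)^{2/3},$$

*where $c>0$ depends only on $\mu,K,S$.*

**Theorem 3.** (Matching upper bound.) *Let Assumptions 1–2 hold, and let the noise be uniform on $[-a,a]$. Then CM satisfies, for all $t$,*

$$\mathbb E[F(w^t)-F^*]\le Cd\,(t^{-2/3}+d^{-2}).$$

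*Consequently, the infimum of $\mathcal E_R$ over binary mask rules is $\Theta(R^{-2/3})$ for $R\le d^3$.*

**Theorem 4.** (Coordinatewise rules.) *Let masks be binary, and let the noise have density at most $1/(2a)$.*

*(a) Every coordinatewise rule has $\mathcal E_R\ge cR^{-4/7}$.*

*(b) For every coordinatewise rule and Lebesgue-almost every $\theta$ in (3),*

$$\limsup_{t\to\infty}\sqrt t\,\big(F(w^t)-F^*\big)>0\quad\text{almost surely}.$$

*(c) Under Assumptions 1–2 and uniform noise on $[-a,a]$, TM satisfies $\mathbb E[F(w^t)-F^*]\le Cd\,t^{-1/2}$. Moreover, $F(w^t)-F^*=O(t^{-\alpha})$ almost surely for every $\alpha<1/2$.*

**Proposition 1.** (Error floors.) *If the noise takes values in $\{-a,a\}$, some instance (3) forces $F(w^t)-F^*\ge\mu da^2/(8K^2)$ for all $t$ and all rules. With signed masks and noise density at most $1/(2a)$, every rule has $\mathbb E[F(w^t)-F^*]\ge\mu da^2/(24K^2)$ for $t\ge2$ on every instance satisfying Assumption 1.*

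**Remark 1.** Proposition 1 covers the two-point noise in Theorem 1 of [1]. Theorems 3 and 4(a) show that, for $R\le d^3$, choosing mask entries jointly improves the worst-case averaged error by a factor $\Omega(R^{2/21})$ over every coordinatewise rule.

**Remark 2.** Shrinking the noise restores the rate $O(d/t)$. It suffices to apply the signed stochastic masking of [1] to the update $u$ of Section 3.2, with noise $\pm\eta_tG$ (Appendix E.3). For binary masks on uniform noise, polynomial shrinkage is also necessary. By Theorem 2, an $O(d/t)$ bound forces the smallest amplitude used in the first $R$ rounds to be $O(R^{-1/2}\log^{3/2}R)$.

## 5 Conclusion and Takeaways

For stateless clients and strongly convex objectives, fixed noise limits FedMRN however the masks are trained. With uniform noise and $d\ge R^{1/3}$, the optimal averaged error per parameter is of order $R^{-2/3}$. Reaching it requires coordinates to share information through the model.

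Some questions remain. We have not matched the dependence on $N,K,S,a$, or determined the rate when $d$ is much smaller than $R^{1/3}$. For coordinatewise rules, the almost-sure exponent is exactly $1/2$, but we only locate the exponent of $\mathcal E_R$ between $1/2$ and $4/7$. Our results concern the global iterates (1). They do not address the accuracy on neural networks reported in [1].

# Appendix

## A Notations and General Lemmas

### A.1 Additional Notations

In the lower bounds we work with (3). There, $\mathbb E$ is conditional on $(\theta,\omega)$. The expectation $\bar{\mathbb E}$ also averages over $\omega$ and over $\theta$ with prior density $\prod_i2\cos^2(\pi\theta_i)$. Define

$$\varepsilon_t^2=\tfrac1d\bar{\mathbb E}\|w^t-\theta\|^2,\qquad\varepsilon^2=\tfrac1R\sum_{t\le R}\varepsilon_t^2.$$

Then $\varepsilon>0$ and $\mathcal E_R\ge\mu\varepsilon^2/2$.

Let $X^t$ collect the $KS$ samples of round $t$. Given $(w^t,X^t,\omega)$, the law of $w^{t+1}$ does not depend on $\theta$. The score of $X^t$ is the vector $\xi^t$ with

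$$\xi_i^t=\sum_{X\in X^t}\frac{X_i-\theta_i}{1-\theta_i^2},\qquad|\xi_i^t|\le2KS.$$

All laws are finite mixtures with weights polynomial in $\theta$. Hence the score of a statistic is the conditional expectation of the score of the samples. Put

$$\mathcal J_{t,i}=\mathbb E\Big(\mathbb E\Big[\sum_{s<t}\xi_i^s\,\Big|\,w_i^t\Big]\Big)^2,\qquad\mathcal I_t=I(X^t;w^{t+1}\mid w^t).$$

These are the Fisher information of $w_i^t$ about $\theta_i$ and the mutual information of one round, both at fixed $(\theta,\omega)$.

Finally, let $\rho=K^2/(2a)$ and $\log_+=\max\{\log,0\}$. We write $\delta_w$ for a point mass and $|U|$ for the Lebesgue measure of $U$.

### A.2 General Lemmas

The following three lemmas are shared by the lower bounds. All lemmas are proved in Appendix G.

**Lemma 1.** *For any noise law and any rule,*

$$\varepsilon_t^{-2}\le4\pi^2+\frac1d\sum_i\bar{\mathbb E}\mathcal J_{t,i},\qquad\sum_i\mathcal J_{t,i}\le4KS\sum_{s<t}\mathcal I_s.$$

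**Lemma 2.** *Let masks be binary and the noise density be at most $1/(2a)$. Given $w^t=w$ and $X^t$, the law of $w^{t+1}$ is at most the measure*

$$\Lambda_w=\bigotimes_i(\delta_{w_i}+\rho\,\mathrm{Leb}).$$

*The law of each coordinate is at most the corresponding factor.*

**Lemma 3.** *Under the same conditions, fix $i$ and $r>0$. Put $D_t=|w_i^t-\theta_i|$ and $\bar D_t=\max\{D_t,r\}$. Then*

$$\sum_{t<R}\mathbb E\log_+\frac{D_{t+1}}{\bar D_t}\le\mathbb E\log\Big(1+\frac{D_R}r\Big)+2\rho\sum_{t<R}\mathbb E[D_t\mathbf 1_{D_t>r}].$$

## B Proof of Theorem 1

Suppose that $\varepsilon_t^2=O(1/t)$. Condition on $(\theta,\omega,w^t,\mathcal C_t)$. The vectors $Z_k=n_k^t\odot m_k^t$ are then independent. By (1), the conditional variance of each $Z_{k,i}$ is at most $K^2$ times the conditional mean of $(w_i^{t+1}-\theta_i)^2$.

Let $\bar z$ be the conditional mean of $Z_{k,i}$. Its noise entry $n$ leaves two candidate values for $Z_{k,i}$. They are at least $|n|$ apart, and they coincide if $n=0$. Let $\hat Z_{k,i}$ be a candidate nearest to $\bar z$. If $|n|>r$ and $Z_{k,i}\ne\hat Z_{k,i}$, then $|Z_{k,i}-\bar z|\ge r/2$. After removing the conditioning, Chebyshev's inequality gives

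$$\Pr(Z_{k,i}\ne\hat Z_{k,i})\le\nu(0<|n|\le r)+4K^2d\,\varepsilon_{t+1}^2/r^2.$$

Letting $t\to\infty$ and then $r\to0$ shows that this probability tends to zero.

The noise and $\mathcal C_t$ are independent of $(X^t,w^t)$, so conditioning on them can only increase $\mathcal I_t$. Given them and $w^t$, the $Kd$ indicators of $Z_{k,i}\ne\hat Z_{k,i}$ determine $w^{t+1}$. Thus $\bar{\mathbb E}\mathcal I_t$ is at most the sum of their entropies, which tends to zero. Lemma 1 gives $\varepsilon_t^{-2}=o(t)$, a contradiction. ∎

## C Proof of Theorem 2

We may assume $\varepsilon\le(a/R)^{1/3}$. Use the notation of Lemma 3 with $r=\varepsilon$, adding a coordinate index.

Given $w^t$, define a reference probability measure whose density with respect to $\Lambda_{w^t}$ is

$$y\mapsto\prod_i\frac{\min\{1,\bar D_{t,i}^2/(y_i-\theta_i)^2\}}{1+4\rho\bar D_{t,i}}.$$

It has mass one, because each numerator equals $1$ at $w_i^t$ and has Lebesgue integral $4\bar D_{t,i}$.

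Mutual information is at most the expected relative entropy to any reference measure that does not depend on $X^t$. By Lemma 2, the conditional law of $w^{t+1}$ has density at most one with respect to $\Lambda_{w^t}$. Therefore

$$\mathcal I_t\le\sum_i\mathbb E\Big[4\rho\bar D_{t,i}+2\log_+\frac{D_{t+1,i}}{\bar D_{t,i}}\Big].$$

Sum over $t$ and apply Lemma 3. Since $\sum_t\varepsilon_t\le R\varepsilon$ and $\varepsilon_R\le\sqrt R\,\varepsilon$, Jensen's inequality yields

$$\frac1d\sum_{t<R}\bar{\mathbb E}\mathcal I_t\le12\rho R\varepsilon+2\log(1+\sqrt R).$$

Some $t\le R$ has $\varepsilon_t\le\varepsilon$. For this $t$, Lemma 1 gives

$$\varepsilon^{-2}\le4\pi^2+4KS\big(12\rho R\varepsilon+2\log(1+\sqrt R)\big)\le C(R/a)^{2/3},$$

where $C$ depends only on $K$ and $S$. ∎

## D Proof of Theorem 3

The case $d<4$ follows from $F(0)-F^*\le Ld/8$. For $d\ge4$, we need one more lemma.

**Lemma 4.** *Condition on the model at the start of a phase and on its group $A$. Let $x$ be the coarse model at that time, and let $x^s$ be the coarse model after $s$ rounds of the phase. Let $u$ minimize $F$ over points that equal $x$ outside $A$ and lie in $[-1,1-\sigma]$ on $A$. Then*

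$$\mathbb E\|x^s-u\|^2\le24e^{-cs/M^2}\|x-u\|^2+Ch^2|A|,$$

*where $|A|$ is the size of the group and $c,C$ do not depend on $C_1$.*

**One phase.** Put $\Delta=F(x)-F^*$ and $\Gamma_A=\|\nabla_AF(x)\|$. Strong convexity and the optimality of $u$ give

$$\mu\|x-u\|^2\le\langle\nabla F(x),x-u\rangle.$$

Hence $\|x-u\|\le\Gamma_A/\mu$ and $\|\nabla_AF(u)\|\le(1+\kappa)\Gamma_A$. For the coarse model $x'$ at the end of the phase, smoothness and Young's inequality give

$$F(x')\le F(u)+\frac{\Gamma_A^2}{8\kappa L}+C\|x'-u\|^2.$$

For sufficiently large $C_1$, Lemma 4 therefore implies

$$\mathbb EF(x')\le F(u)+\frac{\Gamma_A^2}{4\kappa L}+Ch^2|A|. \tag{4}$$

The point $x+\kappa^{-1}(w^*-x)_A$ is feasible in the definition of $u$. By smoothness,

$$F(u)-F(x)\le\frac1\kappa\Big(\langle\nabla_AF(x),(w^*-x)_A\rangle+\frac\mu2\|(w^*-x)_A\|^2\Big).$$

By strong convexity, the right-hand sides sum over the $2M$ groups to at most $-\Delta/\kappa$. Also $\sum_A\Gamma_A^2\le2L\Delta$. Averaging (4) over $A$ gives

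$$\mathbb E[F(x')-F^*]\le\Big(1-\frac1{4\kappa M}\Big)\Delta+\frac{Ch^2d}M. \tag{5}$$

**Epochs.** Let $\Delta_M$ be the expected gap of the coarse model at the start of epoch $M$. By (5), the expected gap at its end is at most $e^{-4}\Delta_M+Ch^2d$.

Refining the cells moves the coarse model by a vector $z$ with $\|z\|^2\le h^2d$. Smoothness gives $F(x+z)-F^*\le2(F(x)-F^*)+L\|z\|^2$. Hence

$$\Delta_{2M}\le\tfrac18\Delta_M+Cd/M^2.$$

Since $\Delta_4\le Ld/8$, induction yields $\Delta_M\le Cd/M^2$. By (5), a bound of the same form holds at the start of every phase of epoch $M$.

Within a phase,

$$\|w^t-w^*\|\le h\sqrt d+\|x^s-u\|+\|u-x\|+\|x-w^*\|.$$

The last two terms are at most $C\sqrt\Delta$, and Lemma 4 controls the second. Thus $\mathbb E[F(w^t)-F^*]\le Cd/M^2$ throughout epoch $M$.

An epoch $M<M^*$ ends by round $CM^3$, so $M\ge ct^{1/3}$ during it. In the last epoch, $M>d/2$. This proves the stated bound. Averaging over $t$ and applying Theorem 2 gives the minimax rate. ∎

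## E Proof of Theorem 4

Under a coordinatewise rule and for fixed $\omega$, each coordinate $w_i^t$ is a Markov chain driven by the $i$-th coordinates $X_i^t$ of the samples. By Lemma 2, the next lemma applies to it.

**Lemma 5.** *Let $W_1=0$. Let $W_{t+1}$ be drawn from a kernel $Q_t(\cdot\mid W_t,X_i^t)\le\delta_{W_t}+\rho\,\mathrm{Leb}$ that does not depend on $\theta$. Fix $\theta$ and Borel sets $U_2,\dots,U_R$ of finite measure. Call transition $t<R$ far if $W_{t+1}\ne W_t$ and $W_{t+1}\notin U_{t+1}$. Let $N_{\rm far}$ be the expected number of far transitions. For $t\le R$, the Fisher information of $W_t$ about $\theta_i$ is at most*

$$C\Big(1+\Big(\rho\sum_s|U_s|\Big)^{2/3}+N_{\rm far}\Big).$$

### E.1 Part (a)

We may assume $\varepsilon\le R^{-2/7}$. Put $r=R^{-1/7}$ and $U_t=[\theta_i-er,\theta_i+er]$.

A far transition satisfies one of two conditions. Either $D_{t+1}>e\bar D_t$, or else $D_t>r$ and $D_{t+1}\le eD_t$. Lemma 3 bounds the expected number of the first kind. By Lemma 2, a move of the second kind has conditional probability at most $2e\rho D_t$. Since $D_t\mathbf 1_{D_t>r}\le D_t^2/r$,

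$$N_{\rm far}\le\mathbb E\log(1+D_R/r)+\frac{8\rho}r\sum_{t<R}\mathbb ED_t^2.$$

Average over $i$, $\theta$ and $\omega$, and choose $t\le R$ with $\varepsilon_t\le\varepsilon$. Lemmas 1 and 5 give

$$\varepsilon^{-2}\le C\Big(1+(Rr)^{2/3}+\log(1+\sqrt R)+\frac{R\varepsilon^2}r\Big)\le CR^{4/7}.\qquad∎$$

### E.2 Part (b)

Fix $\omega$ and consider the first coordinate, writing $W_t=w_1^t$ and $\theta=\theta_1$. For $\epsilon\in(0,1)$ and an integer $t_1\ge1$, let

$$\mathcal A=\{|W_t-\theta|\le\epsilon t^{-1/4}\text{ for all }t\ge t_1\}.$$

We show that $\int\Pr_\theta(\mathcal A)\,d\theta\le C\epsilon$, uniformly in $t_1$.

Choose an integer $j$ with $j^2\ge t_1$, and put $R=j^4$. Split $[-\frac12,\frac12]$ into $j$ intervals of length $1/j$. For one such interval $T$, let $U_t$ be its closed $t^{-1/4}$-neighborhood. Then $\sum_{t\le R}|U_t|\le4j^3$.

Modify the chain so that it stays put whenever $t\ge t_1$ and $W_t\notin U_t$. The sets $U_t$ decrease, so the modified chain $\tilde W$ makes at most $t_1$ far transitions. By Lemma 5, the Fisher information of $\tilde W_R$ is at most $Cj^2$ at every $\theta$.

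Let $p_\theta$ be the density of $\tilde W_R$ with respect to a common dominating measure. Cauchy–Schwarz gives $\int|\partial_\theta p_\theta|\le Cj$, and therefore

$$\int\sup_{\theta\in T}p_\theta\le1+\int_T\!\int|\partial_\theta p_\theta|\,d\theta\le C.$$

For $\theta\in T$, the two chains agree on $\mathcal A$ under the natural coupling. Hence

$$\int_T\Pr\nolimits_\theta(\mathcal A)\,d\theta\le\int_T\Pr\nolimits_\theta\big(|\tilde W_R-\theta|\le\epsilon/j\big)\,d\theta\le\frac{2\epsilon}j\int\sup_{\theta\in T}p_\theta\le\frac{C\epsilon}j.$$

Sum over the $j$ intervals, let $t_1\to\infty$, and then let $\epsilon\to0$. The event $t^{1/4}|W_t-\theta|\to0$ thus has probability zero for almost every $\theta$. Fubini's theorem removes the conditioning on $\omega$. Finally, $F(w^t)-F^*\ge\frac\mu2(W_t-\theta)^2$. ∎

### E.3 Part (c)

Under TM, a coordinate moves by at most $a$ per round, and it moves only inward when outside $[-1,1]$. Thus $\|w^t-\Pi w^t\|_\infty\le a$. Write $w=w^t$ and average $\tilde g$ over the client and its sample. Using $\|\nabla F(\Pi w)\|_\infty\le G$,

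$$\begin{aligned}\langle\mathbb E\tilde g,w-w^*\rangle&\ge\langle\nabla F(\Pi w),\Pi w-w^*\rangle+G\|w-\Pi w\|_1\\&\ge\mu\|\Pi w-w^*\|^2+\frac Ga\|w-\Pi w\|^2\ge\lambda\|w-w^*\|^2.\end{aligned}$$

Put $e_t=\|w^t-w^*\|^2$ and $s=t+t_0$. By (2) and convexity of the squared norm,

$$\mathbb E[e_{t+1}\mid w^t]\le(1-2/s)e_t+Cd\,s^{-3/2}. \tag{6}$$

For $0<\alpha\le2$, we have $(s+1)^\alpha(1-2/s)\le s^\alpha$. So $s^\alpha e_t$ increases in conditional expectation by at most $Cd\,s^{\alpha-3/2}$ per round.

Taking $\alpha=1$ gives $\mathbb Ee_t\le Cd\,t^{-1/2}$. For $\alpha<1/2$ the increments are summable. Adding their tail sum to $s^\alpha e_t$ gives a nonnegative supermartingale, which is almost surely bounded. Both claims follow from $F(w^t)-F^*\le Le_t/2$. ∎

For Remark 2, signed stochastic masking of noise $\pm\eta_tG$ is unbiased for $u$, and it also moves outside coordinates only inward. The last term of (6) becomes $Cd\,s^{-2}$. Taking $\alpha=2$ gives $\mathbb Ee_t\le Cd/t$.

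## F Proof of Proposition 1

With two-point noise, all iterates lie in $(a/K)\mathbb Z^d$. Taking $\theta_i=a/(2K)$ in (3) proves the first claim.

For signed masks, condition on $w^t$, $\mathcal C_t$ and the updates of all but one client. The remaining contribution to coordinate $i$ is $\pm n_i/K$, so $w_i^{t+1}$ has density at most $K/a$. Such a variable has second moment at least $a^2/(12K^2)$ about any point, with equality for a centered uniform law. Strong convexity proves the second claim. ∎

## G Proof of Lemmas

### G.1 Proof of Lemma 1

For a scalar parameter with a smooth prior that vanishes at its endpoints, the van Trees inequality [9] bounds the Bayes squared error below by $1/(\mathcal J_0+\bar{\mathcal J})$. Here $\mathcal J_0$ is the Fisher information of the prior, and $\bar{\mathcal J}$ is the prior mean of the Fisher information of the observation. Our prior has $\mathcal J_0=4\pi^2$. Apply this to $w_i^t$ with $\omega$ and the other parameters fixed. Averaging with Jensen's inequality gives the first claim.

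The second claim follows Barnes and Özgür [10]; we include a short proof. Hoeffding's lemma gives $\log\mathbb Ee^{\langle z,\xi^s\rangle}\le KS\|z\|^2$. Let $P$ be the law of $X^s$ and let $Q$ be any other law. The Donsker–Varadhan inequality gives

$$\langle z,\mathbb E_Q\xi^s\rangle\le\mathrm{KL}(Q\|P)+KS\|z\|^2.$$

Optimizing over $z$ yields $\|\mathbb E_Q\xi^s\|^2\le4KS\,\mathrm{KL}(Q\|P)$. Take $Q$ to be the law of $X^s$ given $(w^s,w^{s+1})$. Then

$$\mathbb E\big\|\mathbb E[\xi^s\mid w^s,w^{s+1}]\big\|^2\le4KS\,\mathcal I_s.$$

By the Markov property, the score of $(w^1,\dots,w^t)$ is $\sum_{s<t}\mathbb E[\xi^s\mid w^s,w^{s+1}]$. Its terms are martingale differences, so their second moments add. Conditioning its $i$-th entry on $w_i^t$ can only decrease the second moment. ∎

### G.2 Proof of Lemma 2

Condition also on $\mathcal C_t$ and order its clients. Take $A\subseteq[d]$ and Borel sets $E_i\not\ni w_i$ for $i\in A$. If $w_i^{t+1}\in E_i$ for all $i\in A$, assign each such $i$ to the last client whose mask is one there. There are at most $K^{|A|}$ assignments.

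Fix an assignment. For each $i$ assigned to client $k$, the event requires

$$w_i+\frac1K\Big(\sum_{j<k}n_{j,i}m_{j,i}+n_{k,i}\Big)\in E_i.$$

The noise $n_k$ is independent of the earlier clients' noise and masks. Revealing clients in order therefore bounds the probability by $\prod_{i\in A}K|E_i|/(2a)$. Summing over assignments gives

$$\Pr(w_i^{t+1}\in E_i\text{ for all }i\in A)\le\prod_{i\in A}\rho|E_i|.$$

Singletons $A$ give the coordinate claim. By covering with boxes, the part of the law on which exactly the coordinates in $A$ move has density at most $\rho^{|A|}$. Summing over $A$ gives the joint claim. ∎

### G.3 Proof of Lemma 3

Put $H_t=\log(\bar D_t/r)$, so that $0\le H_t\le\log(1+D_t/r)$. The positive part of $H_{t+1}-H_t$ is $\log_+(D_{t+1}/\bar D_t)$. The negative part vanishes if $D_t\le r$. Otherwise, by Lemma 2, its conditional mean is at most

$$2\rho\int_0^{D_t}\log(D_t/y)\,dy=2\rho D_t.$$

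The positive parts sum to $H_R-H_1$ plus the sum of the negative parts. ∎

### G.4 Proof of Lemma 4

Let $\ell(y)$ be the weight of the step across the interval of the grid $\sigma\mathbb Z$ that contains $y$. This function is at least one and has period $h$. Its integral over a period is $M\sigma\le2h$. Define

$$\Phi(v)=\sum_{i\in A}\int_{u_i}^{v_i}\ell(y)(y-u_i)\,dy.$$

With $z=|v_i-u_i|$, the $i$-th term lies between $z^2/2$ and $2z(z+h)$. Hence

$$\tfrac12\|v-u\|^2\le\Phi(v)\le3\|v-u\|^2+h^2|A|. \tag{7}$$

A step $\pm\sigma$ of weight $\ell$ changes the $i$-th term by $\ell\sigma\big(\pm(v_i-u_i)+\sigma/2\big)$. The weight cancels against the probability of taking the step. Given $g$, the expected change is therefore at most

$$\frac{\beta\sigma}G\Big(-g_i(v_i-u_i)+\frac{\sigma|g_i|}2\Big).$$

This also holds for a step skipped at the boundary. In that case the displayed quantity is nonnegative, because $u_i\in[-1,1-\sigma]$.

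The named client is uniform on $[N]$ and is selected with probability $K/N$. Put $\gamma=K\beta\sigma/(NG)$, so that $c/M^2\le\gamma\le1/\mu$. The conditional expected change of $\Phi$ in one round is at most

$$-\gamma\langle\nabla F(v),v-u\rangle+\tfrac12\gamma G\sigma|A|.$$

The optimality of $u$ gives $\langle\nabla F(v),v-u\rangle\ge\mu\|v-u\|^2$. Using (7) and $\sigma\le2h^2/h_0$, we obtain

$$\mathbb E\Phi_{s+1}\le(1-\gamma\mu/3)\,\mathbb E\Phi_s+C\gamma h^2|A|.$$

Thus $\mathbb E\Phi_s\le e^{-\gamma\mu s/3}\Phi_0+Ch^2|A|$. Fine and coarse values differ by at most $h$, and only on $A$. So (7) gives

$$\Phi_0\le6\|x-u\|^2+7h^2|A|,\qquad\|x^s-u\|^2\le4\Phi_s+2h^2|A|.$$

Combining these three bounds proves the lemma. ∎

### G.5 Proof of Lemma 5

Put $\zeta_t=\xi_i^t/(240KS)$, so that $|\zeta_t|\le1/120$. Let

$$Y_t=\mathbb E\Big[\sum_{s<t}\zeta_s\,\Big|\,W_t\Big]=f_t(W_t).$$

It suffices to bound $\mathbb EY_t^2$. These variables are bounded and centered. The Markov property gives

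$$Y_{t+1}=\mathbb E[Y_t+\zeta_t\mid W_{t+1}]. \tag{8}$$

Let $\psi(y)=|y|+e^{-|y|}$. It is convex, $1$-Lipschitz and twice continuously differentiable, with $\psi''(y)=e^{-|y|}$. In particular, $\psi''$ varies by a factor of at most $e$ on any unit interval. Define $V_t(b)=\mathbb E\psi(Y_t-b)$.

**Step 1: the gain in one transition.** Fix $t$ and $b$. Write $y=Y_t-b$, $y'=Y_{t+1}-b$, and

$$\alpha_0=\int_y^{y'}\psi''(s)\,ds,\qquad\alpha_1=\int_y^{y'}\psi''(s)(s-y)\,ds\ge0.$$

Integration by parts gives $\psi(y')-\psi(y)=\psi'(y')(y'-y)-\alpha_1$. By (8), $\mathbb E[\psi'(y')(y'-y)]=\mathbb E[\psi'(y')\zeta_t]$. Since $\mathbb E[\psi'(y)\zeta_t]=0$,

$$V_{t+1}(b)-V_t(b)=\mathbb E[\zeta_t\alpha_0-\alpha_1].$$

Call the transition *short* if $|y'-y|\le1$, and *long* otherwise. For a short transition, $|\alpha_0|\le e\psi''(y)$.

For a long transition, $|\alpha_0|\ge\psi''(y)/2$ and $\alpha_1\ge|\alpha_0|/6$. Indeed, the $\psi''$-weighted mean of $|s-y|$ is at least $1/(2e)$ on the first unit of the interval, and $|s-y|\ge1$ on the rest. A long transition therefore has

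$$\zeta_t\alpha_0-\alpha_1\le-\tfrac{19}{240}\psi''(y).$$

Condition on $W_t$. Let $p_{\rm s}$ be the probability of a short transition with $W_{t+1}\ne W_t$. Let $p_{\rm l}$ be the probability of a long transition.

On the event that the chain stays put, $\alpha_0$ is constant. Because $\zeta_t$ is centered,

$$\big|\mathbb E[\zeta_t\mathbf 1_{\rm stay}\mid W_t]\big|=\big|\mathbb E[\zeta_t\mathbf 1_{\rm move}\mid W_t]\big|\le(p_{\rm s}+p_{\rm l})/120.$$

If staying put is short, it thus contributes at most $e\psi''(y)(p_{\rm s}+p_{\rm l})/120$. If it is long, it is already counted in $p_{\rm l}$. In total,

$$\mathbb E[\zeta_t\alpha_0-\alpha_1\mid W_t]\le\psi''(y)\Big(\frac{2e}{120}p_{\rm s}-\Big(\frac{19}{240}-\frac e{120}\Big)p_{\rm l}\Big)\le\frac{\psi''(y)}{20}(p_{\rm s}-p_{\rm l}).$$

The bound on the kernel gives $p_{\rm s}\le\Pr(\text{far}\mid W_t)+q$, where

$$q=\min\big\{1,\ \rho\,|\{z\in U_{t+1}:|f_{t+1}(z)-Y_t|\le1\}|\big\}.$$

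Also $q-p_{\rm l}\le q(1-p_{\rm l})$. Hence

$$V_{t+1}(b)-V_t(b)\le\Gamma(b):=\mathbb E\big[\psi''(Y_t-b)(\mathbf 1_{\rm far}+q\mathbf 1_{\rm short})\big]. \tag{9}$$

**Step 2: levels of small curvature.** Fix $B>0$ and let $\mathcal B=\{b:V_{t+1}''(b)\le1/B\}$. This set is closed and nonempty, and

$$\int_{\mathcal B}\psi''(Y_t-b)\,db\le2e^{-\operatorname{dist}(Y_t,\mathcal B)}.$$

For $z\in U_{t+1}$, let $b_z$ be a point of $\mathcal B$ nearest to $f_{t+1}(z)$. Let $E_z$ be the event that the transition is short and $|f_{t+1}(z)-Y_t|\le1$. On $E_z$,

$$\operatorname{dist}(Y_t,\mathcal B)\ge|f_{t+1}(z)-b_z|-1\ge|Y_{t+1}-b_z|-3.$$

Consequently,

$$\mathbb E\big[e^{-\operatorname{dist}(Y_t,\mathcal B)}\mathbf 1_{E_z}\big]\le e^3V_{t+1}''(b_z)\le e^3/B.$$

Since $q\mathbf 1_{\rm short}\le\rho\int_{U_{t+1}}\mathbf 1_{E_z}\,dz$, it follows that

$$\int_{\mathcal B}\Gamma(b)\,db\le2\Pr(\text{far})+41\rho|U_{t+1}|/B. \tag{10}$$

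**Step 3: a potential that sees only those levels.** Define

$$\Psi_t(x)=\max_b\Big\{V_t(b)-\frac{(b-x)^2}{2B}\Big\},\qquad\mathcal P_t=\int\Big(\Psi_t(x)-|x|-\frac B2\Big)dx.$$

The integrand is nonnegative because $V_t(b)\ge|b|$. Since $V_1=\psi$ is $1$-Lipschitz, $\Psi_1\le\psi+B/2$, and so $\mathcal P_1\le2$.

A maximizer $b$ for $\Psi_{t+1}(x)$ lies in $\mathcal B$ by the second-order condition. By the first-order condition, it satisfies $x=\chi(b)$, where $\chi(b)=b-BV_{t+1}'(b)$. By (9),

$$\Psi_{t+1}(x)-\Psi_t(x)\le\sum_{b\in\mathcal B:\ \chi(b)=x}\Gamma(b).$$

The map $\chi$ is Lipschitz. By the area formula, the integral of the right-hand side over $x$ equals $\int_{\mathcal B}\Gamma|\chi'|$. On $\mathcal B$ we have $0\le\chi'\le1$. Put $\Sigma=\rho\sum_s|U_s|$ and sum (10) over time to get

$$\mathcal P_t\le2+2N_{\rm far}+41\Sigma/B. \tag{11}$$

**Step 4: recovering the variance.** Let $Z$ be $Y_t$ plus an independent variable with density $\frac12e^{-|x|}$. Then $V_t(x)=\mathbb E|Z-x|$, $\mathbb EZ=0$, and $\mathbb EZ^2=\mathbb EY_t^2+2$. Integrating tail probabilities gives

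$$\int(V_t(x)-|x|)\,dx=\mathbb EZ^2,$$

$$\int(1-V_t'(x)^2)\,dx=4\int\Pr(Z<x)\Pr(Z>x)\,dx\le4\,\mathbb E|Z|.$$

Convexity gives $\Psi_t(x)\ge V_t(x)+\frac B2V_t'(x)^2$. Therefore

$$\mathcal P_t\ge\mathbb EZ^2-2B\,\mathbb E|Z|\ge\tfrac12\mathbb EZ^2-2B^2.$$

Together with (11), this yields

$$\mathbb EY_t^2\le2+4B^2+4N_{\rm far}+82\Sigma/B.$$

Choosing $B=(1+\Sigma)^{1/3}$ completes the proof. ∎
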